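\documentclass{lipics-v2021}
\usepackage{amsmath,amssymb,booktabs}
\nolinenumbers
\hideLIPIcs

\title{A short proof of non-interference for dynamic proof terms}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\newcommand{\nil}{[\,]}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\asg}[1]{\langle #1\rangle}
\newcommand{\br}[3]{\nabla(#1\colon #2\parallel #3)}
\newcommand{\at}{\mathbin{@}}
\newcommand{\static}{\mathord{\downarrow}}
\newcommand{\dynimp}{\mathrel{\vdash_{\mathrm{dyn}}}}
\newcommand{\dyn}{\mathrm{dyn}}
\newcommand{\Qed}{\mathbf{qed}}
\newcommand{\Elim}{\mathbf{elim}}
\newcommand{\Lem}[2]{(\mathbf{lem}\;#1,#2)}
\newcommand{\Ctx}[2]{(\mathbf{ctx}\;#1,#2)}

\begin{document}
\maketitle

\begin{abstract}
Rebola-Pardo introduced a proof system for SAT solving whose constraints are
annotated with loop-free programs. His core theorem states that the system is
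sound, interference-free and compositional, and that its lemmas follow from its
premises. We give a short, self-contained proof for every family of constraints
that the system admits. This requires correcting two misprints that make the
printed rules unsound, and supplying one omitted case of a definition.
The main observation is that the system's implication check is itself an
entailment relation, whose models are conflict-free sets of constraints.
One induction then proves the theorem. For clauses, we also derive the simulation
of DSR and WSR refutations, with at most a quadratic increase in size.
\end{abstract}

\section{Introduction}

SAT solvers certify their answers in proof systems such as DRAT~\cite{WHH14},
DSR~\cite{BT21} and WSR~\cite{RP23}. These systems can add a clause that the
formula does not imply, provided that a condition on the entire formula is met.
An extra premise can therefore break a correct proof. This effect is called
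\emph{interference}~\cite{HK17}.

Rebola-Pardo and Suda~\cite{RS18} explained such steps as entailments in a logic
with an operator that modifies assignments, and Rebola-Pardo~\cite{RP23} extended
this to DSR and WSR. In both works the modifications are deterministic and never
block. More recently, Rebola-Pardo~\cite{RP25} admitted tests and nondeterministic
choice, taken from propositional dynamic logic~\cite{FL79}, and built a language
of proof terms over them. The core theorem of~\cite{RP25} asserts soundness,
non-interference, compositionality and implicational soundness for these terms.
A second theorem asserts that they simulate DSR and WSR.

The preprint~\cite{RP25} sketches the simulation and states the core theorem
without proof; we know of no complete proof elsewhere. The route it lays out goes
through lemmas on substitutions, a necessitation theorem, the soundness of eight
rewriting rules for checking implications, and four kinds of proof term.
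Non-interference needs more than that. An extra premise may force new case splits,
and the rewriting rules may be applied in many orders, so one must also compare
different runs of the checker.

In this work we avoid comparing runs. We let conflict-free sets of constraints
play the role of models, and show that a check succeeds exactly when it has no
countermodel. The order of rewriting is then irrelevant, and monotonicity is the
ordinary monotonicity of entailment. Soundness holds because every assignment
yields such a model. The four kinds of proof term fit a single pattern, so the
core theorem takes these two lemmas and one induction. We assume no result
from~\cite{RP25}. We use its definitions, with the repairs described in
Remarks~\ref{rem:test} and~\ref{rem:ctx}; without them, soundness is false.

The technique comes from the theory of tableaux. Our models adapt Hintikka's model
sets~\cite{Hin55} and Sch\"utte's partial valuations~\cite{Sch60}, and we group
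rules in the manner of Smullyan's uniform notation~\cite{Smu68}. Tableaux for a
dynamic logic of assignments appear in~\cite{LH14}, and clause sets under unit
propagation serve as partial models in logics of limited belief~\cite{CSS18}.
Our contribution is to describe the incomplete check of~\cite{RP25} exactly in
these terms, and to obtain the core theorem from that description.

\section{Preliminaries}

We write lists by juxtaposition, and $\nil$ is the empty list.
An \emph{assignment} maps variables to $\{0,1\}$. The \emph{literals} are the
variables, their negations, $\top$ and $\bot$. A \emph{substitution} is a map on
literals that commutes with complementation, fixes $\top$, and moves finitely many
variables. The assignment $I\circ\sigma$ gives each variable $x$ the value of
$\sigma(x)$ under $I$. We have $I\circ(\tau\circ\sigma)=(I\circ\tau)\circ\sigma$,
since both sides give $x$ the value of $\tau(\sigma(x))$ under $I$.
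Sets of expressions are read conjunctively, and $\vDash$ denotes both satisfaction
and entailment.

\subsection{Static constraints and interference-based proofs}

Fix a family of \emph{static constraints} that includes the literals.
A \emph{static formula} is a finite set of them. We assume the following,
all of which is required in~\cite{RP25}.
\begin{itemize}
\item Each $C$ has a \emph{negation} $\ov C$, with $I\vDash\ov C$ iff $I\nvDash C$.
\item Each $C$ has a \emph{reduct} $C|_\sigma$ by each substitution $\sigma$,
with $I\vDash C|_\sigma$ iff $I\circ\sigma\vDash C$.
\item Some static formulas are said to \emph{conflict}. These are unsatisfiable,
their finite supersets also conflict, and every $\{C,\ov C\}$ conflicts.
\end{itemize}

In the \emph{clausal setting}, the constraints are clauses and cubes, and conflicts
are found by unit propagation. Negations and reducts are taken literal by literal,
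so $\ov{\ov C}=C$ and $\bot|_\sigma=\bot$. In this setting, a DSR/WSR instruction
turns a formula $F$ into a formula $F'$ under the following conditions.
\begin{center}
\begin{tabular}{lll}
\toprule
instruction & $F'$ & formulas that must conflict\\
\midrule
$(\mathbf d\colon C)$ & $F\setminus\{C\}$ & none\\
$(\mathbf a\colon C)$ & $F\cup\{C\}$ & $F\cup\{\ov C\}$\\
$(\mathbf r\colon C,\sigma)$ & $F\cup\{C\}$ &
  $\{\ov{C|_\sigma}\}$, and $F\cup\{\ov C,\ov{D|_\sigma}\}$ for all $D\in F$\\
$(\mathbf w\colon C,\sigma,G)$ & $(F\setminus G)\cup\{C\}$ &
  $F\cup\{\ov C,\ov{D|_\sigma}\}$ for all $D\in F'$\\
\bottomrule
\end{tabular}
\end{center}
A \emph{derivation} from $F$ is a list of instructions that can be applied in turn,
starting at $F$. It is a \emph{refutation} if its final formula conflicts.
Since conflicts persist in supersets, both $\mathbf r$ and $\mathbf w$
instructions guarantee that
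\begin{equation}\label{eq:red}
F'\subseteq F\cup\{C\},\quad\text{and}\quad
F\cup\{\ov C,\ov{D|_\sigma}\}\text{ conflicts for all }D\in F'.
\end{equation}

\subsection{Dynamic formulas}

A \emph{program} is a list of \emph{items}. It relates assignments by composing
the relations of its items, with $\nil$ acting as the identity. In the items below,
$T$ is a static constraint and the $\varepsilon_i$ are programs.
\begin{itemize}
\item The \emph{assignment item} $\asg\sigma$ leads from $I$ to $I\circ\sigma$.
\item The \emph{test} $T?$ leads from $I$ to $I$ if $I\vDash T$, and nowhere otherwise.
\item The \emph{choice} $\varepsilon_1\sqcup\varepsilon_2$ leads wherever
$\varepsilon_1$ or $\varepsilon_2$ does.
\item The \emph{branch} $\br T{\varepsilon_1}{\varepsilon_0}$ acts on $I$ as
$\varepsilon_1$ if $I\vDash T$, and as $\varepsilon_0$ otherwise.
\end{itemize}
A \emph{dynamic constraint} $\varepsilon.C$ consists of a program $\varepsilon$,
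its \emph{context}, and a static constraint $C$. It holds in $I$ if $C$ holds in
every $J$ to which $\varepsilon$ leads from $I$. We identify $\nil.C$ with $C$,
and set $\delta.(\varepsilon.C)=(\delta\,\varepsilon).C$.

A \emph{dynamic formula} $\Gamma$ is a finite set of dynamic constraints.
We write $\Gamma\static$ for the set of its static members, and put
$\varepsilon.\Gamma=\{\varepsilon.\Phi:\Phi\in\Gamma\}$ and
$\Gamma\at\varepsilon=\{\Phi:\varepsilon.\Phi\in\Gamma\}$.
Observe that $I\vDash\varepsilon.\Gamma$ iff $J\vDash\Gamma$ for every $J$ to which
$\varepsilon$ leads from $I$.

Reducts extend to items $\lambda$ and programs as follows:
\begin{align*}
\asg\sigma|_\tau&=\asg{\tau\circ\sigma} &
(\varepsilon_1\sqcup\varepsilon_2)|_\tau&=\varepsilon_1|_\tau\sqcup\varepsilon_2|_\tau\\
(T?)|_\tau&=(T|_\tau)?\,\asg\tau &
\br T{\varepsilon_1}{\varepsilon_0}|_\tau&=\br{T|_\tau}{\varepsilon_1|_\tau}{\varepsilon_0|_\tau}\\
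\nil|_\tau&=\asg\tau &
(\lambda\,\varepsilon)|_\tau&=\lambda|_\tau\,\varepsilon
\end{align*}
For $\varepsilon\neq\nil$ we put $(\varepsilon.C)|_\tau=(\varepsilon|_\tau).C$.
Static constraints keep their given reducts, and formulas are reduced memberwise.

\begin{remark}\label{rem:test}
In~\cite{RP25} the reduct of a branch is omitted, and the reduct of a test lacks
the trailing $\asg\tau$. For $\tau=\{x\mapsto\bot\}$, the printed definition would
let the check of Section~\ref{sec:check} replace the unsatisfiable goal
$\asg\tau\,\top?.x$ by $\top?.x$, and hence derive it from $x$.
\end{remark}

\section{Implication detection is entailment}\label{sec:check}

The system of~\cite{RP25} checks an \emph{implication} $\Gamma\Rightarrow\Phi$ by
rewriting it until no programs are left. In this section we present this check
and characterize its verdict.

\subsection{Rewriting by cases}

\begin{figure}[t]
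\centering
\begin{tabular}{ll}
\toprule
formula & cases $(H,\Theta)$\\
\midrule
$\asg\sigma.\Delta$ & $(\emptyset,\ \Delta|_\sigma)$\\
$(\varepsilon_1\sqcup\varepsilon_2).\Delta$ &
  $(\emptyset,\ \varepsilon_1.\Delta\cup\varepsilon_2.\Delta)$\\
$T?.\Delta$ & $(\{T\},\ \Delta)$ and $(\{\ov T\},\ \emptyset)$\\
$\br T{\varepsilon_1}{\varepsilon_0}.\Delta$ &
  $(\{T\},\ \varepsilon_1.\Delta)$ and $(\{\ov T\},\ \varepsilon_0.\Delta)$\\
\bottomrule
\end{tabular}
\caption{The cases of $\lambda.\Delta$, for an item $\lambda$ and a nonempty
dynamic formula $\Delta$.}
\label{fig:cases}
\end{figure}

Figure~\ref{fig:cases} gives each formula $\lambda.\Delta$ one or two \emph{cases},
each consisting of a \emph{guard} $H$ and a \emph{body} $\Theta$. The cases of a
non-static constraint $\Phi$ are those of $\{\Phi\}$. There are two ways to
rewrite $\Gamma\Rightarrow\Phi$.
\begin{itemize}
\item (\emph{Necessity}) If $\Phi$ is not static, create a child
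$\Gamma\cup H\Rightarrow\Psi$ for each case $(H,\Theta)$ of $\Phi$ and each
$\Psi\in\Theta$.
\item (\emph{Possibility}) If $\emptyset\neq\lambda.\Delta\subseteq\Gamma$, create
a child $(\Gamma\setminus\lambda.\Delta)\cup H\cup\Theta\Rightarrow\Phi$ for each
case $(H,\Theta)$ of $\lambda.\Delta$.
\end{itemize}
Instantiating these with the four rows of the figure gives the eight rules
of~\cite[Figure~1]{RP25}.

The \emph{rank} of a constraint is the lexicographically ordered pair $(a,b)$.
Here $a$ counts the tests, choices and branches in its context, nested ones
included, and $b$ counts the assignment items at the front of its context.
Reducts change neither number. Passing from a constraint to a member of one of its
bodies therefore lowers $b$ and keeps $a$ in the first row of the figure, and
lowers $a$ in the other rows. Guards are static, so they have the least rank.
Thus each rewrite replaces constraints by finitely many of lower rank. The multiset
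extension of a well-founded order is well-founded~\cite{DM79}, so rewriting
terminates.

A \emph{run} is a tree obtained by rewriting, in any order, for as long as possible.
It is finite, and its leaves have the form $F\Rightarrow C$ with $F$ and $C$ static.
The run \emph{succeeds} if $F\cup\{\ov C\}$ conflicts at every leaf. We write
$\Gamma\dynimp\Phi$ if a run on $\Gamma\Rightarrow\Phi$ succeeds.

\subsection{Conflict-free sets as models}

Call a set $S$ of static constraints \emph{conflict-free} if no finite subset of it
conflicts. Such a set need not be satisfiable. By recursion on rank, we define when
$S$ \emph{verifies} or \emph{falsifies} a constraint; it verifies a formula if it
verifies all its members.
\begin{itemize}
\item $S$ verifies a static $C$ if $C\in S$, and falsifies it if $\ov C\in S$.
\item $S$ verifies a non-static $\Phi$ if, for some case $(H,\Theta)$ of $\Phi$,
it verifies $H\cup\Theta$.
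\item $S$ falsifies a non-static $\Phi$ if, for some case $(H,\Theta)$ of $\Phi$,
it verifies $H$ and falsifies a member of $\Theta$.
\end{itemize}
A \emph{countermodel} of $\Gamma\Rightarrow\Phi$ is a conflict-free set that
verifies $\Gamma$ and falsifies $\Phi$.

\begin{lemma}\label{lem:run}
A run on $\Gamma\Rightarrow\Phi$ succeeds iff $\Gamma\Rightarrow\Phi$ has no
countermodel.
\end{lemma}
\begin{proof}
The countermodels of a leaf $F\Rightarrow C$ are the conflict-free supersets of
$F\cup\{\ov C\}$. One exists iff $F\cup\{\ov C\}$ does not conflict. So it suffices
to show that a conflict-free $S$ is a countermodel of an inner node iff it is a
countermodel of some child.

For a necessity step, this is the definition of falsification. For a possibility
step on $\lambda.\Delta$, note that the guards depend only on $\lambda$, and that
$S$ includes at most one of them because $\{T,\ov T\}$ conflicts. So $S$ can only
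verify the members of $\lambda.\Delta$ through one common guard. The corresponding
body of $\lambda.\Delta$ is the union of the bodies of its members. As
$\Delta\neq\emptyset$, it follows that $S$ verifies $\lambda.\Delta$ iff it
verifies $H\cup\Theta$ for some case $(H,\Theta)$ of $\lambda.\Delta$.
\end{proof}

The intended models are among the new ones.

\begin{lemma}\label{lem:true}
Let $S_I$ be the set of static constraints satisfied by an assignment $I$.
Then $S_I$ is conflict-free, verifies every dynamic constraint that $I$ satisfies,
and falsifies every other one.
\end{lemma}
\begin{proof}
The set $S_I$ is satisfiable, hence conflict-free. The other claims are immediate
for static constraints. A non-static $\Phi$ has exactly one case $(H,\Theta)$ with
$H\subseteq S_I$. By induction on rank, it suffices to show that $I\vDash\Phi$ iff
$I\vDash\Theta$ for this case. For choices, tests and branches, this restates their
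semantics. For $\Phi=\asg\tau.\Psi$, it says that $I\circ\tau\vDash\Psi$ iff
$I\vDash\Psi|_\tau$.

This last equivalence is an assumption when $\Psi$ is static. Otherwise, it holds
because $\varepsilon|_\tau$ leads from $I$ to $J$ iff $\varepsilon$ leads from
$I\circ\tau$ to $J$, which we check by induction on $\varepsilon$. For $\nil$, both
sides say $J=I\circ\tau$. In a nonempty program only the first item is reduced, so
consider one item. For $\asg\sigma$, both sides say $J=(I\circ\tau)\circ\sigma$.
For $T?$, both say $J=I\circ\tau$ and $J\vDash T$. Choices and branches follow from
the induction hypothesis, since $I\vDash T|_\tau$ iff $I\circ\tau\vDash T$.
\end{proof}

\begin{corollary}\label{cor:check}
All runs on an implication have the same verdict. If $\Gamma\dynimp\Phi$, then
$\Gamma'\dynimp\Phi$ for every dynamic formula $\Gamma'\supseteq\Gamma$, and
$\Gamma\vDash\Phi$.
\end{corollary}
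\begin{proof}
Apply Lemma~\ref{lem:run}. The existence of a countermodel does not depend on the
run. A countermodel of $\Gamma'\Rightarrow\Phi$ is one of $\Gamma\Rightarrow\Phi$.
If $I\vDash\Gamma$ and $I\nvDash\Phi$, then $S_I$ is a countermodel by
Lemma~\ref{lem:true}.
\end{proof}

\section{Proof terms without interference}

We now turn to the proof terms, and first prove the core theorem for an arbitrary
family of static constraints. We then use non-interference to simulate DSR and WSR
in the clausal setting.

\subsection{Four rules, one pattern}

\emph{Proof terms} are generated by the grammar
\[
\pi::=\Qed\ \mid\ \Elim\,\pi\ \mid\ \Lem\Theta\pi\,\pi\ \mid\ \Ctx\varepsilon\pi\,\pi,
\]
where $\Theta$ is a dynamic formula and $\varepsilon$ is a program. Given premises
$\Gamma$ and goals $\Delta$, Figure~\ref{fig:terms} assigns to the first instruction
of a term a \emph{scope} $\varepsilon$, a \emph{claim} $\Theta$ and an
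\emph{obligation}. The judgement $\pi\colon\Gamma\vdash\Delta$ holds if this
obligation is met and, unless $\pi=\Qed$, the rest $\pi'$ of the term satisfies
\begin{equation}\label{eq:rest}
\pi'\colon\ \Gamma\cup\varepsilon.\Theta\ \vdash\ \Delta\setminus\varepsilon.\Theta.
\end{equation}
Read row by row, this is the definition in~\cite[Section~4.2]{RP25}, up to one
misprint.

\begin{figure}[t]
\centering
\begin{tabular}{llll}
\toprule
instruction & scope $\varepsilon$ & claim $\Theta$ & obligation\\
\midrule
$\Qed$ & $\nil$ & $\Delta$ & $\Gamma\static\dynimp\Phi$ for all $\Phi\in\Theta$\\
$\Elim$ & $\nil$ & $\Delta\static$ & $\Gamma\dynimp\Phi$ for all $\Phi\in\Theta$\\
$\Lem\Theta\rho$ & $\nil$ & $\Theta$ & $\rho\colon\Gamma\vdash\Theta$\\
$\Ctx\varepsilon\rho$ & $\varepsilon$ & $\Delta\at\varepsilon$ &
  $\rho\colon\Gamma\at\varepsilon\vdash\Theta$\\
\bottomrule
\end{tabular}
\caption{The four instructions. Scope and claim never depend on $\Gamma$, and every
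obligation draws its premises from $\Gamma\at\varepsilon$; note that
$\Gamma\at\nil=\Gamma$.}
\label{fig:terms}
\end{figure}

\begin{remark}\label{rem:ctx}
The printed $\mathbf{ctx}$ rule removes $\Delta\at\varepsilon$ from the goals,
rather than $\varepsilon.(\Delta\at\varepsilon)$. With
$\varepsilon=\asg{x\mapsto\top}$, the term $\Ctx\varepsilon\Qed\,\Qed$ would then
derive $\{x,\varepsilon.x\}$ from the valid premise $\varepsilon.x$.
Equation~\eqref{eq:rest} agrees with the informal description of the rule
in~\cite{RP25}.
\end{remark}

\begin{theorem}\label{thm:core}
For any family of static constraints as in Section~2.1, the following hold.
\begin{enumerate}
\item (Soundness) If $\pi\colon\Gamma\vdash\Delta$, then $\Gamma\vDash\Delta$.
\item (Non-interference) If $\pi\colon\Gamma\vdash\Delta$ and
$\Gamma\subseteq\Gamma'$, then $\pi\colon\Gamma'\vdash\Delta$.
\item (Compositionality) If $\pi_i\colon\Gamma_i\vdash\Delta_i$ for
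$1\le i\le n$, then
\[
\Lem{\Delta_1}{\pi_1}\cdots\Lem{\Delta_n}{\pi_n}\,\Qed\colon\
\Gamma_1\cup\dots\cup\Gamma_n\vdash\Delta_1\cup\dots\cup\Delta_n.
\]
\item (Implicational soundness) Let $\pi\colon\Gamma\vdash\Delta$. If
$\Lem\Theta\rho$ occurs in $\pi$, and the enclosing $\mathbf{ctx}$ instructions have
programs $\varepsilon_1,\dots,\varepsilon_n$ from the outside in, then
$\Gamma\vDash(\varepsilon_1\cdots\varepsilon_n).\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L(\pi)$ be the union of the formulas
$(\varepsilon_1\cdots\varepsilon_n).\Theta$ in part~4. We prove part~2 and
$\Gamma\vDash\Delta\cup L(\pi)$ by induction on $\pi$. Let the first instruction
have scope $\varepsilon$, claim $\Theta$ and subproof $\rho$, and let $\pi'$ be the
rest. Taking $L$ to be empty on an absent term, we have
$L(\pi)\subseteq\varepsilon.(\Theta\cup L(\rho))\cup L(\pi')$.

The obligation remains true when $\Gamma$ is enlarged, and it implies
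\begin{equation}\label{eq:claim}
\Gamma\at\varepsilon\vDash\Theta\cup L(\rho).
\end{equation}
Both facts follow from Corollary~\ref{cor:check} if the obligation is a check, and
from the induction hypothesis if it is a subproof. Enlarging $\Gamma$ changes
neither $\varepsilon$ nor $\Theta$, so in~\eqref{eq:rest} it only enlarges the
premises. Part~2 follows by the induction hypothesis for $\pi'$.

Now let $I\vDash\Gamma$. Every assignment to which $\varepsilon$ leads from $I$
satisfies $\Gamma\at\varepsilon$, so~\eqref{eq:claim} gives
$I\vDash\varepsilon.(\Theta\cup L(\rho))$. For $\Qed$ we are done. Otherwise $I$
satisfies the premises of~\eqref{eq:rest}, so by induction it also satisfies
$\Delta\setminus\varepsilon.\Theta$ and $L(\pi')$. Hence
$I\vDash\Delta\cup L(\pi)$, which proves parts~1 and~4.

In part~3, each $\pi_i$ is checked against a superset of $\Gamma_i$, so part~2
applies to it. No goal remains for the final $\Qed$.
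\end{proof}

\subsection{Simulating DSR and WSR}

We use the translation of~\cite{RP25}, which follows the one in~\cite{RP23}, with an
arbitrary clause $E$ in place of $\bot$. Below, $F'$ is the result of applying the
first instruction to $F$. In the last line, $\iota$ is $(\mathbf r\colon C,\sigma)$
or $(\mathbf w\colon C,\sigma,G)$, and $\varepsilon=\br{\ov C}{\asg\sigma}{\nil}$.
\begin{align*}
\dyn_E(F,\nil)&=\Qed\\
\dyn_E(F,(\mathbf d\colon C)\,\pi)&=\dyn_E(F',\pi)\\
\dyn_E(F,(\mathbf a\colon C)\,\pi)&=\Lem{\{C\}}\Qed\,\dyn_E(F',\pi)\\
\dyn_E(F,\iota\,\pi)&=
\Lem{\{\varepsilon.E\}}{\ \Lem{\varepsilon.F'}\Qed\,
\Ctx\varepsilon{\dyn_E(F',\pi)}\,\Qed}\,\Elim\,\Qed
\end{align*}

\begin{theorem}\label{thm:sim}
In the clausal setting, let $\pi$ be a DSR/WSR derivation from $F$ with final formula
$F^*$. Let $E$ be a clause such that $F^*\cup\{\ov E\}$ conflicts and $E|_\sigma=E$
for every substitution $\sigma$ in $\pi$. Then $\dyn_E(F,\pi)\colon F\vdash\{E\}$.
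This term has $O(N^2)$ symbols, where $N$ is the total size of $F$, $\pi$ and $E$.
In particular, $\dyn_\bot(F,\pi)\colon F\vdash\{\bot\}$ for every refutation $\pi$
of $F$.
\end{theorem}
\begin{proof}
Since a lemma may discharge $E$ early, we show $\dyn_E(F,\pi)\colon F\vdash\Delta$
for both sets $\Delta\subseteq\{E\}$, by induction on $\pi$. For the empty
derivation, $F\dynimp E$ by hypothesis. A deletion is handled by the induction
hypothesis and non-interference. For $(\mathbf a\colon C)$, the obligation
$F\dynimp C$ is the condition on that instruction, and the induction hypothesis
handles the rest.

For an $\mathbf r$ or $\mathbf w$ instruction, rewriting turns a constraint
$\varepsilon.D$ into $D|_\sigma$ under the guard $\ov C$, and into $D$ under the
guard $C$. This leaves three obligations to check.
\begin{itemize}
\item The instruction $\Lem{\varepsilon.F'}\Qed$ needs $F\cup\{\ov C,\ov{D|_\sigma}\}$
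and $F\cup\{C,\ov D\}$ to conflict for each $D\in F'$. Both do by~\eqref{eq:red},
the second because it contains $D$ and $\ov D$.
\item The $\mathbf{ctx}$ instruction needs its subproof to derive $\{E\}\setminus F'$
from $(F\cup\varepsilon.F')\at\varepsilon=F'$. This is the induction hypothesis.
\item The instruction $\Elim$ needs at most $F\cup\{\varepsilon.E\}\dynimp E$, that
is, conflicts in $F\cup\{\ov C,E|_\sigma,\ov E\}$ and $F\cup\{C,E,\ov E\}$.
Both contain $E$ and $\ov E$.
\end{itemize}
The two remaining occurrences of $\Qed$ have no goals.

Every intermediate formula has size at most $N$, so an instruction of size $s$
contributes $O(sN)$ symbols, and the total is $O(N^2)$. For a refutation, $E=\bot$
meets both hypotheses.
\end{proof}

The extra generality covers the composition problem that motivates~\cite{RP25}.
Suppose that each $\pi_i$ derives a unit clause $z_i$ from $G_i$, using only
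substitutions that fix $z_i$. By Theorem~\ref{thm:sim} and non-interference, the term
\[
\Lem{\{z_1\}}{\dyn_{z_1}(G_1,\pi_1)}\cdots\Lem{\{z_n\}}{\dyn_{z_n}(G_n,\pi_n)}\,\Qed
\]
derives $\bot$ from $G_1\cup\dots\cup G_n\cup\{\neg z_1\vee\dots\vee\neg z_n\}$,
whatever variables the $G_i$ share.

\section{Conclusion}

Dynamic implication detection decides entailment over conflict-free sets of
constraints. Proof terms interact with it only through its soundness and
monotonicity, and both are immediate from this description. The argument also shows
that a checker may order and group its rewrites freely without changing which terms
it accepts.

\subsection{Future work}

Our rank relies on programs being loop-free. Loops, which~\cite{RP25} proposes as
a way to handle dominance reasoning, would need a different treatment in
Section~\ref{sec:check}. The proof of Theorem~\ref{thm:core} would carry over to
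any sound and monotone check for them.

\end{document}
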